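# On the Per-Sample Capacity of Nondispersive Optical Fibers to Within $O(\mathrm{SNR}^{-5/2})$, Uniformly in the Nonlinearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The per-sample channel of a zero-dispersion fiber with distributed amplification is studied under an average power constraint. Its capacity depends on the signal-to-noise ratio (SNR) $\rho$ and on a nonlinearity parameter $\kappa$. Yousefi and Kschischang bounded it from below by $\frac12\ln(\rho/2)$ nats. Here the capacity is determined, for all $\rho$ above an absolute threshold, with an error of at most $K\rho^{-5/2}$, where $K$ does not depend on $\kappa$. One formula thus covers the linear, intermediate-power and high-power regimes and the transitions between them. The formula is explicit in terms of the conditional entropy of the channel, apart from two bounded constants. These depend only on $\kappa$ and are given by a convex problem in which the SNR does not appear. For fixed $\kappa>0$, the formula yields four corrections to the known high-power asymptote. In that regime the half-Gaussian input is shown to lose at least a constant multiple of $\rho^{-1/2}$.

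**Index Terms:** Information theory, optical fiber, Kerr nonlinearity, nonlinear phase noise, high-SNR expansion.

## I. Introduction

A fiber without dispersion is the simplest optical channel in which the Kerr effect couples the signal to the amplifier noise. The conditional probability density function (PDF) of one received sample is known exactly [1]–[3], but the capacity is not. One obstacle is that the capacity depends on two parameters, the SNR $\rho$ and a normalized nonlinearity $\kappa$. The channel is nearly linear for $\rho\ll\kappa^{-1}$, and its phase is nearly useless for $\rho\gg\kappa^{-2}$.

Turitsyn *et al.* [3] found that the capacity grows at least as $\frac12\ln\rho+O(1)$. Yousefi and Kschischang [1, Theorem 1] gave the lower bound $\frac12\log_2\rho-\frac12$ bits, which is $\frac12\ln(\rho/2)$ nats. It is achieved by the half-Gaussian amplitude of [4]. They also argued that it is exact up to $o(1)$ at fixed $\kappa>0$, as it is for a receiver that sees only the amplitude [5].

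Later work produced the upper bound $\ln(1+\rho)$ [6] and a tighter upper bound that is evaluated numerically [7]. Fahs *et al.* [8] proved that finitely many rings are optimal under a peak constraint. For $1\ll\rho\ll\kappa^{-2}$, path-integral calculations give the leading term of the capacity [9] and its first correction [10]. None of these works gives the term that follows $\frac12\ln(\rho/2)$ at fixed $\kappa$, or a vanishing error bound that is uniform in $\kappa$.

In Sec. III, we state the main result, a formula for the capacity at large SNR with error $O(\rho^{-5/2})$ uniformly over all $\kappa\ge0$. The uniformity comes from an expansion of the conditional entropy to every order, proved in Appendix A. It holds whether or not the nonlinear phase noise wraps around the circle.

In Sec. IV, we construct an input measure of infinite mass that satisfies the optimality conditions with no power constraint, and we determine its output at large amplitude. Two ideas here come from work on the real Gaussian channel with a peak constraint. Fan *et al.* [11] construct such a half-line measure and expand the capacity of that channel in terms of it. Both they and Firdaus *et al.* [12] prove that the optimal output is flat by commuting a weight through the Gaussian kernel. For the fiber, the output follows a $\kappa$-dependent profile, and the power constraint distorts it at every amplitude.

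In Sec. V, we obtain matching bounds by tilting this one measure. The converse uses duality [13]. The input uses Maxwell–Boltzmann shaping [14] with a corrected energy function.

In Sec. VI, we specialize to fixed $\kappa>0$ and examine the half-Gaussian input.

## II. Notation

Information is measured in nats, $h$ is differential entropy, and $D$ is relative entropy. We write $\langle x\rangle=\sqrt{1+|x|^2}$ and $\varphi_s(y)=(\pi s)^{-1}e^{-|y|^2/s}$ for $y\in\mathbb C$. A function on $[0,\infty)$ is identified with the radial function that it defines on $\mathbb C$. Integrals over an amplitude run over $[0,\infty)$ unless limits are shown.

The letter $K$ denotes a positive constant that may change from line to line. It may depend on the order of a derivative or of an expansion, but **not on $\kappa$ or $\rho$**. The same holds for $O(\cdot)$ and $\asymp$, except where $\kappa$ is declared fixed.

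A positive weight $m$ is *moderate* if $m(0)\asymp1$ and

$$m(x')\le K\,m(x)\max\{\langle x\rangle/\langle x'\rangle,\ \langle x'\rangle/\langle x\rangle\}^K .$$

We write $\psi\in\mathcal S(m)$ if $|\psi^{(k)}(x)|\le K_k\,m(x)\langle x\rangle^{-k}$ for all $k\ge0$ and $x\ge0$.

## III. Channel Model

The per-sample channel of [1] is $\partial_zQ=j\gamma|Q|^2Q+V(z)$ for $0\le z\le\mathcal L$. The noise $V$ is circular, white and Gaussian with intensity $\sigma^2$, and the input satisfies $\mathsf E|Q(0)|^2\le\mathcal P$. Put

$$\rho=\frac{\mathcal P}{\sigma^2\mathcal L},\qquad \kappa=\gamma\sigma^2\mathcal L^2 .$$

After scaling, the solution given in [1] reads

$$Y=Re^{j\Phi}=(X+Z)e^{j\kappa J},\qquad Z=W(1),\qquad J=\int_0^1|X+W(z)|^2dz, \tag{1}$$

where $W$ is a complex Wiener process with $\mathsf E|W(z)|^2=z$. The capacity $\mathcal C=\mathcal C(\rho,\kappa)$ is the supremum of $I(X;Y)$ subject to $\mathsf E|X|^2\le\rho$.

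### A. Reduction to the amplitude

Given $|X|=x$, the amplitude $R$ has PDF $p(r|x)=2re^{-r^2-x^2}I_0(2rx)$. Define

$$\mathsf A\psi(x)=\int p(r|x)\psi(r)\,dr=(\varphi_1*\psi)(x),\qquad \mathsf A^*\mu(r)=\int p(r|x)\,\mu(dx).$$

We apply $\mathsf A^*$ to a function by regarding the function as a density. Let $h_0=\frac12\ln(\pi e)$ and

$$w(x)=h_0+\ln2\pi-h(R,\Phi\,|\,X=x)=h_0-h(R\,|\,X=x)+g(x). \tag{2}$$

Here $g(x)=\ln2\pi-h(\Phi\,|\,R,X=x)\ge0$ is the only term that depends on $\kappa$.

Let $F$ be the law of $|X|$. Compare the channel with the output law that has amplitude PDF $\mathsf A^*F$ and an independent uniform phase. This shows that $I(X;Y)$ is at most

$$I(F)=h(\mathsf A^*F)+\int w\,dF-h_0=I(|X|;R)+\int g\,dF. \tag{3}$$

Equality holds when the input phase is uniform and independent of $|X|$. Hence $\mathcal C$ is the supremum of $I(F)$ subject to $\int x^2dF\le\rho$.

We will use a slightly sharpened form of the bound of [1]. Let $F_{\rm HG}$ be the half-Gaussian law of power $\rho$, whose entropy is $\frac12\ln(\pi e\rho/2)$. The identities $xp(r|x)=rp(x|r)$ and $\varphi_1*\varphi_s=\varphi_{1+s}$ give $\mathsf E[|X|R]=\sqrt{\rho^2+\rho/2}$. The best estimate of $|X|$ by a multiple of $R$ therefore has mean-square error $\rho/(2+2\rho)$. The Gaussian bound on conditional entropy then gives

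$$\mathcal C\ge I(F_{\rm HG})\ge\tfrac12\ln\frac{1+\rho}{2}. \tag{4}$$

### B. The capacity formula

Define the profile

$$\Omega=\exp\Big(\sum_{k=0}^3(1-\mathsf A)^kw\Big)=\exp\big(4w-6\mathsf Aw+4\mathsf A^2w-\mathsf A^3w\big). \tag{5}$$

It is obtained from the known conditional PDF by integration alone, and it does not depend on $\rho$.

**Theorem 1.** *There are absolute constants $K$ and $\rho_0$ such that the following hold for every $\kappa\ge0$.*

*(a) Among positive functions $q$ on $(0,\infty)$ with $q-\Omega\in L^1$ and $\mathsf A\ln q\ge w$ on $[0,\infty)$, exactly one, up to null sets, minimizes $\int(q-\Omega)\,dr$. It satisfies $|q-\Omega|\le K\langle r\rangle^{-7}$. In particular,*

$$\beta_0(\kappa)=\int(q-\Omega)\,dr,\qquad \beta_1(\kappa)=\int r^2(q-\Omega)\,dr$$

*are bounded uniformly in $\kappa$.*

*(b) For $\rho\ge\rho_0$, the quantity*

$$\widehat{\mathcal C}=\inf_{0<\lambda\le\rho^{-1/2}}\left\{\lambda(1+\rho)+\ln\frac{\int e^{-\lambda r^2}\Omega(r)\,dr+\beta_0-\beta_1\lambda}{\sqrt{\pi e}}\right\} \tag{6}$$

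*is well defined, and*

$$|\mathcal C-\widehat{\mathcal C}|\le K\rho^{-2}e^{-\mathcal C}\le\sqrt2\,K\rho^{-5/2}. \tag{7}$$

*(c) There are a measure $\mu$ and a bounded function $\zeta$, both independent of $\rho$, with the following property. For each $\rho\ge\rho_0$ there is $t>0$ such that the amplitude law proportional to $e^{-t(x^2-\zeta(x))}\mu(dx)$ has power $\rho$. With an independent uniform phase, this input achieves $\mathcal C$ to within $K\rho^{-2}e^{-\mathcal C}$.*

The proof occupies Secs. IV and V.

*Remark 1.* The problem in (a) is convex in $\ln q$. We do not have closed forms for $\beta_0$ and $\beta_1$, and we do not evaluate $K$ or $\rho_0$ numerically.

### C. Regularity of the conditional entropy

The nonlinearity enters the proofs only through the next lemma, which is proved in Appendix A.

**Lemma 2.** *The function $w$ is continuous, and $0\le w\le\ln\langle x\rangle+K$. For every $N$ there is a smooth function $w_N$ such that, uniformly in $\kappa\ge0$,*

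$$w=w_N+O(\langle x\rangle^{-N}),\qquad w_N'\in\mathcal S(\langle x\rangle^{-1}).$$

*For fixed $\kappa>0$, moreover, $g(x)=O(e^{-cx^2})$ for some $c=c(\kappa)>0$.*

Consequently, $\omega=e^w$ is a moderate weight with $1\le\omega\le K\langle x\rangle$.

## IV. An SNR-Independent Input Measure

### A. Existence

The following construction adapts the one in [11].

**Lemma 3.** *There is a measure $\mu$ on $[0,\infty)$ such that $q=\mathsf A^*\mu$ and $U=\mathsf A\ln q-w$ satisfy*

$$U\ge0\ \text{ on }[0,\infty),\qquad U=0\ \text{ on }\operatorname{supp}\mu. \tag{8}$$

*For an absolute constant $K_0$ and all $x,r\ge0$,*

$$\mu([x-K_0,x+K_0])\asymp\omega(x),\qquad q(r)\asymp\omega(r)\,r/\langle r\rangle. \tag{9}$$

*Proof.* For laws $F$ on $[0,n]$, the PDF $\mathsf A^*F$ lies between $n$-dependent multiples of $re^{-r^2}$ and $re^{-r^2/2}$. By dominated convergence, $I(F)$ is weakly continuous and has a maximizer $F_n$. Differentiating toward a point mass gives the usual optimality conditions [15]. They state that $w-\mathsf A\ln\mathsf A^*F_n\le c_n$ on $[0,n]$ for a constant $c_n$, with equality on the support. Put $\mu_n=e^{c_n}F_n$ and $q_n=\mathsf A^*\mu_n$. Then (8) holds for $\mu_n$ on $[0,n]$.

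Let $x_0\in\operatorname{supp}\mu_n$ and $M=\mu_n([x_0-1,x_0+1])$. The kernel bounds (B1) of Appendix B give

$$q_n(r)\ge K^{-1}M\,\frac r{\langle r\rangle}e^{-4(r-x_0)^2}.$$

Hence $w(x_0)=\mathsf A\ln q_n(x_0)\ge\ln M-K$. It follows that $\mu_n([x,x+1])\le K\omega(x)$ for every $x$.

For $x\le n$, Jensen's inequality and (B1) give

$$\omega(x)\le\mathsf Aq_n(x)\le K\int e^{-(x-x')^2/6}\mu_n(dx').$$

Since $\omega$ is moderate, the range $|x'-x|>K_0$ contributes at most $\omega(x)/2$ when $K_0$ is large. Thus $\mu_n([x-K_0,x+K_0])\ge\omega(x)/K$.

Take a vaguely convergent subsequence $\mu_n\to\mu$. The mass bounds pass to the limit, and with (B1) they give (9). They also give $q_n\to q$ pointwise and $K^{-1}re^{-r^2}\le q_n\le Kr$. Therefore $\mathsf A\ln q_n\to\mathsf A\ln q$ locally uniformly. Every point of $\operatorname{supp}\mu$ is a limit of points of $\operatorname{supp}\mu_n$, so (8) follows. ∎

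From now on, $q$ denotes this function. It is identified with the minimizer of Theorem 1(a) in Sec. V-C.

### B. The output at large amplitude

Let $\bar\mu$ be the circularly symmetric measure on $\mathbb C$ with amplitude measure $\mu$. Put $f=\varphi_1*\bar\mu=q/(2\pi r)$. By (9) and (B1), every partial derivative $\partial$ in $(s,y)$, including the one of order zero, satisfies

$$|\partial(\varphi_s*\bar\mu)(y)|\le Kf(y),\qquad \tfrac12\le s\le2. \tag{10}$$

The same bound holds if $\bar\mu$ is multiplied by a bounded function. The optimality conditions force much more regularity than this.

**Lemma 4.** *We have $|q-\Omega|\le K\langle r\rangle^{-7}$. For every $k$, we also have $|\nabla^kf(y)|\le K_kf(y)\langle y\rangle^{-k}$.*

*Proof.* *Step 1: a smooth approximate solution.* Fix $N\ge8$ and put $v=\sum_{k<N}(1-\mathsf A)^kw_N$. By Lemma 2 and (B2),

$$\mathsf Av=w+O(\langle x\rangle^{-N}),\qquad v=\ln\Omega+O(\langle x\rangle^{-8}),\qquad e^v\asymp\omega,\qquad e^v\in\mathcal S(\omega).$$

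Similarly, $\nu=\sum_{k<N}(1-\mathsf A^*)^ke^v$ equals $e^v(1+O(\langle x\rangle^{-2}))$. Replace $\nu$ by $e^v$ on a sufficiently large interval $[0,K]$. Then

$$\nu\asymp\omega,\qquad \mathsf A^*\nu=e^v+O(\omega\langle r\rangle^{-N}).$$

Put $u=(\ln q-v)\mathbf 1_{r\ge1}$ and $\tau=\mu-\nu\,dx$. By (9), $u$ is bounded, and so is every derivative of $\mathsf Au$. Moreover,

$$\mathsf Au=U+O(x^{-N})\quad(x\ge1),\qquad |\tau|([x,x+1])\le K\omega(x). \tag{11}$$

*Step 2: testing the optimality conditions.* Choose a smooth $\chi_0:\mathbb R\to[0,1]$ that is supported in $[\frac12,4]$ and equals one on $[1,2]$. For $T\ge4$, let $\chi(r)=\chi_0(r/T)$. Fubini's theorem gives the first identity below, and (8) and (11) give the second:

$$\begin{aligned}
\int\mathsf A(\chi u)\,d\tau&=\int\chi e^v\,u(e^u-1)\,dr+O(\omega(T)T^{1-N}),\\
\int\chi\,\mathsf Au\,d\tau&=-\int\chi U\nu\,dx+O(\omega(T)T^{1-N}).
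\end{aligned}$$

Since $u$ is bounded, $u(e^u-1)\ge u^2/K$. Subtracting the identities yields

$$\int_T^{2T}(u^2+U)\le\frac K{\omega(T)}\int|\mathsf A(\chi u)-\chi\mathsf Au|\,d|\tau|+KT^{1-N}. \tag{12}$$

*Step 3: the commutator.* For $x\notin[T/4,5T]$, the integrand on the right of (12) is $O(e^{-(x+T)^2/K})$. Its contribution is absorbed in the last term.

For $x\in[T/4,5T]$, expand $\chi(x+Z)$ by Taylor's formula in the plane. Each product of a monomial with $\varphi_1$ is a linear combination of derivatives of $\varphi_1$ whose orders do not exceed the degree of the monomial. Therefore

$$|\mathsf A(\chi u)-\chi\mathsf Au|(x)\le\frac KT\sum_{k<N}|(\mathsf Au)^{(k)}(x)|+KT^{-N}.$$

Apply the interpolation inequality (B3) with $\eta=T^{-1/(2N)}$ and $n=2N^2+N$. By (11) and $U\ge0$, the right side is at most

$$KT^{-1/2}\int_x^{x+1}U+KT^{-N}.$$

Let $\mathcal E(T)=T^{-1}\int_T^{2T}(u^2+U)$. Then (12) becomes

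$$\mathcal E(T)\le KT^{-1/2}\sum_{i=-2}^{2}\mathcal E(2^iT)+KT^{-N}.$$

Start from $\mathcal E\le K$ on $[1,\infty)$ and apply this inequality $2N$ times. The result is $\mathcal E(T)\le KT^{-N}$ for $T\ge1$.

*Step 4: pointwise bounds.* Let $d=q-e^v$ and $r\ge1$. By (10), all derivatives of $d$ are $O(\omega)$. By Step 3 and the Cauchy–Schwarz inequality, $\int_r^{r+1}|d|\le K\omega(r)r^{(1-N)/2}$.

Given $k$, take $N=4k+19$, and apply (B3) with $\eta=1/r$ and $n=2k+8$. We obtain

$$|d^{(k)}(r)|\le K\omega(r)r^{-k-8}.$$

The case $k=0$ proves the first assertion for $r\ge1$, because $\omega\le K\langle r\rangle$. Since $e^v\in\mathcal S(\omega)$, we also get $|q^{(k)}|\le K\omega r^{-k}$, which proves the second assertion there. For $r\le1$, both follow from (9) and (10). ∎

## V. Bounds on the Capacity

### A. Upper bound

For $\lambda>0$, define

$$\mathcal Z(\lambda)=\int e^{-\lambda r^2}q\,dr,\qquad q_\lambda=\frac{e^{-\lambda r^2}q}{\mathcal Z(\lambda)},\qquad \Psi(\lambda)=\lambda(1+\rho)+\ln\mathcal Z(\lambda)-h_0 .$$

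By (9) and a change of variable, for $\lambda\le1$ and $\theta\ge1$,

$$K^{-1}\lambda^{-1/2}\le\mathcal Z(\lambda)\le K\lambda^{-1},\qquad \mathcal Z(\theta\lambda)\ge K^{-1}\theta^{-K}\mathcal Z(\lambda). \tag{13}$$

Let $F$ have power $\rho'\le\rho$. Since $\mathsf E R^2=1+\rho'$, we can rewrite (3) as

$$I(F)=\Psi(\lambda)-\lambda(\rho-\rho')-D(\mathsf A^*F\,\|\,q_\lambda)-\int U\,dF. \tag{14}$$

Each subtracted term is nonnegative. Hence

$$\mathcal C\le\Psi(\lambda)\quad\text{for every }\lambda>0. \tag{15}$$

*Remark 2.* For $\kappa=0$, the measure $\mu(dx)=2\pi x\,dx/\sqrt{\pi e}$ satisfies Lemma 3 with $U\equiv0$. The minimum of $\Psi$ is then $\ln(1+\rho)$, the capacity of the linear channel.

### B. Lower bound

The last term of (14) vanishes for every law carried by $\operatorname{supp}\mu$. It remains to find such a law whose output is close to $q_\lambda$. Put

$$\zeta(r)=\frac{rq'(r)}{q(r)}=1+\frac{y\cdot\nabla f(y)}{f(y)},\qquad |y|=r.$$

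Lemma 4 gives $|\nabla^k\zeta|\le K\langle r\rangle^{-k}$ for $k\le2$. For $t>0$ below a small absolute constant, let

$$F_t\propto e^{-t(x^2-\zeta(x))}\mu(dx),\qquad s=\frac1{1+t},\qquad \lambda=1-s\le t.$$

Completing the square gives $e^{-t|x|^2}\varphi_1(y-x)=s\,e^{-\lambda|y|^2}\varphi_s(sy-x)$. Therefore

$$\mathsf A^*F_t(r)\propto e^{-\lambda r^2}\,2\pi sr\,\big[\varphi_s*(e^{t\zeta}\bar\mu)\big](sr). \tag{16}$$

We have $e^{t\zeta}=1+\lambda\zeta+O(\lambda^2)$ and $\partial_s\varphi_s=\frac14\Delta\varphi_s$. By (10),

$$\varphi_s*(e^{t\zeta}\bar\mu)=f-\tfrac\lambda4\Delta f+\lambda\,\varphi_1*(\zeta\bar\mu)+O(\lambda^2f).$$

Expanding $\zeta$ about the output point gives

$$\varphi_1*(\zeta\bar\mu)=\zeta f+\tfrac12\nabla\zeta\cdot\nabla f+O(f\langle r\rangle^{-2}).$$

By Lemma 4, both $\Delta f$ and $\nabla\zeta\cdot\nabla f$ are $O(f\langle r\rangle^{-2})$. The right side of (16) is thus

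$$e^{-\lambda r^2}q(sr)\big[1+\lambda\zeta(sr)+O(\lambda\langle r\rangle^{-2}+\lambda^2)\big].$$

The term $\lambda\zeta(sr)$ cancels the dilation of $q$ to first order. Indeed, since $|r\zeta'|\le K$,

$$\ln\frac{q(sr)}{q(r)}=-\int_s^1\zeta(\theta r)\frac{d\theta}\theta=-\lambda\zeta(sr)+O(\lambda^2).$$

It follows that $\mathsf A^*F_t\propto q_\lambda\,[1+O(\lambda\langle r\rangle^{-2}+\lambda^2)]$. Bound the relative entropy by the $\chi^2$ divergence, and use $q\le Kr$ and (13). This gives

$$D(\mathsf A^*F_t\,\|\,q_\lambda)\le\frac{K\lambda^2}{\mathcal Z(\lambda)}\int q\,\langle r\rangle^{-4}dr+K\lambda^4\le\frac{K\lambda^2}{\mathcal Z(\lambda)}. \tag{17}$$

We now choose $t$. With $T=t^{-1/2}$, (9) gives

$$\int_{x>T}x^2e^{-tx^2}d\mu\le KT^3\omega(T),\qquad \int e^{-tx^2}d\mu\ge T\omega(T)/K.$$

Hence the power of $F_t$ is at most $K/t$. This power is continuous in $t$. It tends to infinity as $t\to0$, because $\mu$ is locally finite and has infinite mass. For $\rho\ge\rho_0$, some $t\le K/\rho$ therefore gives power exactly $\rho$.

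Let $\lambda_1\le K/\rho$ be the corresponding value of $\lambda$. Whenever $\lambda\le K/\rho$, (15) implies $\mathcal Z(\lambda)\ge e^{\mathcal C}/K$. Combining (14), (15) and (17), we conclude that

$$\Psi(\lambda_1)-K\rho^{-2}e^{-\mathcal C}\le I(F_t)\le\mathcal C\le\inf_{\lambda>0}\Psi(\lambda)\le\Psi(\lambda_1). \tag{18}$$

### C. Proof of Theorem 1

Part (c) follows from (18).

For (a), the function $q$ is admissible and has the stated decay, by Lemmas 3 and 4. Let $\tilde q$ be any admissible function, and define $\tilde{\mathcal Z}$ from it as above. Apply (14) to $F_t$, once with $q$ and once with $\tilde q$. By (17), $\ln\tilde{\mathcal Z}\ge\ln\mathcal Z-K\lambda^2/\mathcal Z$, and so $\tilde{\mathcal Z}-\mathcal Z\ge-K\lambda^2$. Letting $\lambda\to0$ gives $\int(\tilde q-q)\ge0$. The minimizer is unique, because the geometric mean of two distinct minimizers would be admissible and strictly better.

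For (b), let $\widehat\Psi(\lambda)$ be the expression in braces in (6). By Lemma 4,

$$\Big|\mathcal Z(\lambda)-\int e^{-\lambda r^2}\Omega\,dr-\beta_0+\beta_1\lambda\Big|\le\frac{\lambda^2}2\int r^4|q-\Omega|\,dr\le K\lambda^2 .$$

By (13), if $\rho_0$ is large, $\widehat\Psi$ is therefore well defined for $\lambda\le\rho^{-1/2}$, and

$$|\widehat\Psi(\lambda)-\Psi(\lambda)|\le K\lambda^2/\mathcal Z(\lambda)\le1.$$

Taking $\lambda=\lambda_1$ and using (18) gives $\widehat{\mathcal C}\le\mathcal C+K\rho^{-2}e^{-\mathcal C}$.

For the reverse inequality, (13) shows that for $\lambda\rho\ge1$,

$$\Psi(\lambda)\ge\Psi(1/\rho)+\lambda\rho-K\ln(\lambda\rho)-K.$$

By (15), there is thus an absolute $K_1$ such that $\widehat\Psi(\lambda)\ge\mathcal C$ when $K_1/\rho<\lambda\le\rho^{-1/2}$. When $\lambda\le K_1/\rho$, we have $\mathcal Z(\lambda)\ge e^{\mathcal C}/K$, and hence $\widehat\Psi(\lambda)\ge\mathcal C-K\rho^{-2}e^{-\mathcal C}$. This proves the first inequality in (7). The second follows from (4). ∎

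## VI. The High-Power Regime and the Half-Gaussian Input

In this section $\kappa>0$ is fixed, and constants may depend on it. This is the regime of the asymptote in [1].

**Corollary 5.** *Fix $\kappa>0$, and let $\epsilon=(2+2\rho)^{-1/2}$ and*

$$a=\frac2{\sqrt\pi}\int(q-1)\,dr,\qquad b=\frac2{\sqrt\pi}\int\Big(r^2(q-1)-\frac18\Big)dr.$$

*Then $a>0$ and, as $\rho\to\infty$,*

$$\begin{aligned}
\mathcal C={}&\frac12\ln\frac{1+\rho}2+a\epsilon-\frac{1+3a^2}4\epsilon^2+\Big(\frac78a^3+\frac a2-b\Big)\epsilon^3\\
&-\Big(\frac54a^4+a^2-\frac52ab+\frac7{48}\Big)\epsilon^4+O(\epsilon^5).
\end{aligned} \tag{19}$$

*Moreover, $\liminf_{\rho\to\infty}\sqrt\rho\,\big(\mathcal C-I(F_{\rm HG})\big)>0$.*

*Proof.* For $|r-x|\le x/2$, the large-argument expansion of $I_0$ gives

$$-\ln p(r|x)=\tfrac12\ln\pi-\tfrac12\ln\frac rx+(r-x)^2-\frac1{16rx}-\frac1{64r^2x^2}+O(x^{-6}).$$

The remaining values of $r$ contribute an exponentially small amount to the entropy. Averaging by (B4) and using the decay of $g$, we get

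$$w=\frac1{8x^2}+\frac5{64x^4}+O(x^{-6}).$$

Then (5), (B4) and Lemma 4 give

$$q(r)=1+\frac1{8r^2}-\frac5{128r^4}+O(r^{-6}). \tag{20}$$

In particular, $a$ and $b$ are finite. We use the integrals

$$\int\frac{e^{-\lambda r^2}-1}{r^2}dr=-\sqrt{\pi\lambda},\qquad \int\frac{e^{-\lambda r^2}-1+\lambda r^2}{r^4}dr=\frac23\sqrt\pi\,\lambda^{3/2}.$$

The remainder in (20) is integrable against $r^4$ on $(0,\infty)$. With $z=\sqrt\lambda$, it follows that

$$\ln\mathcal Z=\ln\frac{\sqrt\pi}{2z}+B(z)+O(z^5),\qquad B(z)=\ln\Big(1+az-\frac{z^2}4-bz^3-\frac{5z^4}{96}\Big).$$

Put $z=\epsilon y$. For $\frac12\le y\le2$,

$$\Psi=\frac12\ln\frac{1+\rho}2+\Big[\frac{y^2-1}2-\ln y+B(\epsilon y)\Big]+O(\epsilon^5).$$

Since $\Psi$ is convex in $\lambda$, its global minimizer lies in this range for small $\epsilon$ and has $y\to1$.

Let $m(\epsilon)$ be the minimum of the bracket. At its minimizer, $z=\epsilon\sqrt{1-zB'(z)}$ and $\epsilon m'(\epsilon)=zB'(z)$. Lagrange inversion gives

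$$[\epsilon^n]\,m=-\frac2{n(n+2)}\,[z^n]\,\big(1-zB'(z)\big)^{(n+2)/2},$$

where $[z^n]$ extracts a Taylor coefficient. The cases $n=1,\dots,4$, together with (18), give (19).

Finally, apply (14) to $F_{\rm HG}$ at the minimizing $\lambda\sim1/(2\rho)$. We have $\mathcal Z\sim\sqrt{\pi\rho/2}$. Pointwise, $\mathcal Z\,\mathsf A^*F_{\rm HG}\to\mathsf A^*1$ and $\mathcal Zq_\lambda\to q$. The inequality $D(p_1\|p_2)\ge\int(\sqrt{p_1}-\sqrt{p_2})^2$, Fatou's lemma and (18) yield

$$\liminf_{\rho\to\infty}\sqrt{\frac{\pi\rho}2}\,\big(\mathcal C-I(F_{\rm HG})\big)\ge\int\big(\sqrt{\mathsf A^*1}-\sqrt q\big)^2dr.$$

By (B4), $\mathsf A^*1=r\mathsf A(1/x)=1+\frac1{4r^2}+O(r^{-4})$. This differs from (20), so the integral is positive. Comparing (4) with (19) now gives $a>0$. ∎

## VII. Conclusion

At large SNR, the per-sample capacity of the nondispersive fiber under an average power constraint is given by (6) to within $O(\rho^{-5/2})$, uniformly in the nonlinearity. For each $\kappa$, one fixed input measure attains this accuracy when it is suitably shaped. We have not shown that the exponent $5/2$ is the best possible for (6). The results concern nats per sample and do not address spectral efficiency.

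## Appendix A. The Conditional Entropy

This appendix proves Lemma 2. Throughout, the input is $X=x\ge0$.

### A. Bounds, continuity and decay

The amplitude $R$ is a 1-Lipschitz function of $Z$, so the Gaussian Poincaré inequality gives $\operatorname{Var}R\le\frac12$. Hence $h(R)\le h_0$ and $w\ge0$. The PDF $p(r|x)$ is bounded, so $h(R)\ge-K$.

For $x>0$, we use the skew-product representation of planar Brownian motion [16, Ch. V]. It states that, given the path $|x+W|$, the continuous argument of $x+W(1)$ is Gaussian with variance $\frac12\int_0^1|x+W|^{-2}$. This variance is at least $1/(2J)$, and $J$ is a function of the same path. The conditional PDF of $\Phi$ is therefore at most $(1+2\sqrt{\pi J})/(2\pi)$. Since $\mathsf EJ=x^2+\frac12$, we get $g\le\ln\langle x\rangle+K$. By symmetry, $g(0)=0$.

Next, expand the Brownian bridge $W(z)-zZ$ in its sine series. A similar Karhunen–Loève expansion is used in [1]. We obtain

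$$J=\sum_{k\ge1}a_k|\xi_k+b_k|^2,\qquad a_k=(k\pi)^{-2},\qquad b_k=\sqrt2\,\big(x-(-1)^k(x+Z)\big).$$

The $\xi_k$ are IID $\mathcal N_{\mathbb C}(0,1)$ and independent of $Z$, and $|b_k|^2+|b_{k+1}|^2\ge4x^2$. Gaussian integration gives

$$\mathsf E[e^{j\theta J}|Z]=e^{j\theta(x^2+x\Re Z+|Z|^2/3)}\prod_{k\ge1}\frac1{1-j\theta a_k}\exp\Big(-\frac{\theta^2a_k^2|b_k|^2}{1-j\theta a_k}\Big). \tag{A1}$$

Every factor has modulus at most one.

Fix $\kappa>0$, and keep only the factors $k=1,2$. The $m$th Fourier coefficient of $\Phi$ given $R$ is then at most

$$\frac1{1+\vartheta^2}\exp\Big(-\frac{4x^2\vartheta^2}{1+\vartheta^2}\Big),\qquad\vartheta=m\kappa a_2,$$

in modulus. These coefficients are continuous in $x$. Thus the conditional PDF of $\Phi$ is bounded, is continuous in $x$, and equals $(2\pi)^{-1}+O(e^{-cx^2})$. A bound of this type appears in [8, Lemma 4]. The decay of $g$ follows, and dominated convergence gives the continuity of $w$. For $\kappa=0$, continuity holds because $w=\mathsf A\ln r+\text{const}$.

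### B. An expansion that does not involve $\kappa$

Let $x\ge1$ and $\delta=1/x$. Define $\mathbf V=(V_1,V_2,V_3)$ by

$$V_1=\sqrt2\,(R-x),\qquad V_2=\sqrt2\,x\arg(x+Z),\qquad V_3=\sqrt6\,(\delta J-R),$$

with $\arg\in(-\pi,\pi]$. Its PDF $p_\delta$ does not depend on $\kappa$. All moments of $\mathbf V$ are bounded uniformly in $\delta$, because $|V_1|,|V_2|\le K|Z|$ and $\delta J-x=2\Re\int_0^1W+\delta\int_0^1|W|^2$.

On its range, $(V_1,V_2)$ has PDF

$$\frac{1+\delta v_1/\sqrt2}{2\pi}\,e^{-|z|^2},\qquad z=\frac{(1+\delta v_1/\sqrt2)e^{j\delta v_2/\sqrt2}-1}{\delta},$$

where $z$ is the corresponding value of $Z$. By (A1), the conditional characteristic function of $V_3/\sqrt6$ is

$$e^{j\theta(\Re z+\delta|z|^2/3-v_1/\sqrt2)}\prod_{k\ge1}\frac1{1-j\theta\delta a_k}\exp\Big(-\frac{\theta^2a_k^2|d_k|^2}{1-j\theta\delta a_k}\Big), \tag{A2}$$

where $d_k=\sqrt2\,(1-(-1)^k(1+\delta z))$.

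Each pair of factors $k=2i-1,2i$ with $|\theta|a_{2i}\ge1$ has modulus at most $e^{-2}$. Hence (A2) is bounded by $e^{2-\sqrt{|\theta|}/\pi}$ for all $\delta\in[0,1]$ and all $z$. Since $|1-j\theta\delta a_k|\ge1$ and $\sum a_k<\infty$, every $\delta$-derivative of its logarithm is bounded by a polynomial in $(\theta,v_1,v_2)$. At $\delta=0$, these derivatives are polynomials, and (A2) equals $e^{-\theta^2/12}$.

Let $\phi$ be the standard Gaussian PDF on $\mathbb R^3$. Fourier inversion shows that $p_\delta\le K$. Taylor's formula in $\delta$ then gives polynomials $H_k$ such that, for every $n$ and $|\mathbf v|<\sqrt2/\delta$,

$$p_\delta(\mathbf v)=\phi(\mathbf v)(1+H(\mathbf v))+O(\delta^n\langle\mathbf v\rangle^{K}),\qquad H=\sum_{1\le k<n}\delta^kH_k.$$

Let $\mathcal B=\{|\mathbf v|\le\delta^{-\varepsilon}\}$, where $\varepsilon>0$ is small and depends only on $n$. For small $\delta$, we have $|H|\le\frac12$ on $\mathcal B$. Using the moment bounds outside $\mathcal B$, we obtain

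$$\int_{\mathbb R^3}\big|p_\delta-\phi\,(1+H\mathbf 1_{\mathcal B})\big|\,\langle\mathbf v\rangle^2d\mathbf v\le K\delta^{n-1}. \tag{A3}$$

### C. Wrapping the phase

Define $\alpha\in[0,\pi/2)$, $L$ and $S$ by

$$\tan\alpha=\frac{\kappa x^2}{\sqrt3},\qquad L=2\sqrt2\,\pi x\cos\alpha,\qquad S=V_2\cos\alpha+V_3\sin\alpha.$$

Then $\Phi-\kappa xR=2\pi S/L$ modulo $2\pi$. Observing the output is therefore equivalent to observing $(V_1,\,S\bmod L)$. Let $\mathcal F$ be the $\sigma$-field generated by this pair, and let $\mathsf E_0$ denote expectation when $\mathbf V$ has PDF $\phi$. Put

$$\ell(s,L)=\ln\Big(\frac L{\sqrt{2\pi}}\sum_{k\in\mathbb Z}e^{-(s+kL)^2/2}\Big),\qquad \psi(t)=t\ln t.$$

Writing the entropy in (2) relative to the Gaussian reference gives the exact identity

$$w(x)=\mathsf E\Big[\frac{1-V_1^2}2+\ell(S,L)\Big]+\mathsf E_0\,\psi\big(\mathsf E_0[\,p_\delta/\phi\mid\mathcal F\,]\big). \tag{A4}$$

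We have $|\ell(s,L)|\le K\langle s\rangle^2+\ln(1+L)$ and $L\le Kx$. By (A3), the first term of (A4) may be computed with $\phi(1+H)$ in place of $p_\delta$, with error $O(\delta^{n-2})$.

For the second term, let $\Xi(t)=|t|\ln(e+|t|)$, which is convex. If $t\ge0$ and $t'\in[\frac12,\frac32]$, then $|\psi(t)-\psi(t')|\le K\,\Xi(t-t')$. By the conditional Jensen inequality, replacing $p_\delta/\phi$ by $1+H\mathbf 1_{\mathcal B}$ changes the second term by at most

$$K\,\mathsf E_0\,\Xi\big(p_\delta/\phi-1-H\mathbf 1_{\mathcal B}\big)\le K\delta^{n-1}.$$

The last step uses (A3) and the bound $p_\delta\le K$, which makes the logarithm in $\Xi$ at most $K\langle\mathbf v\rangle^2$. This estimate does not depend on $\mathcal F$, and so it does not depend on $\kappa$.

Now expand $\psi$ about $1$. The remainder of order $n$ is $O(\mathsf E_0|H|^n)=O(\delta^n)$. Conditional expectation contracts every $L^p$ norm, so the indicator can be removed from the polynomial terms at a cost $O(\delta^n)$. We arrive at

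$$w(x)=\sum_{k<n}x^{-k}G_k(\alpha,L)+O(x^{2-n}). \tag{A5}$$

With $H_0=1$, each $G_k$ is the sum of $\mathsf E_0[H_k\,(\frac12(1-V_1^2)+\ell(S,L))]$ and a fixed linear combination of terms of the form $\mathsf E_0\prod_i\mathsf E_0[H_{k_i}|\mathcal F]$.

### D. Derivatives of the coefficients

Rotate $(V_2,V_3)$ through the angle $\alpha$, which preserves $\phi$. Then $\mathsf E_0[H_k|\mathcal F]$ is a polynomial in $V_1$, $\cos\alpha$, $\sin\alpha$ and the moments $M_i(S,L)$, where

$$M_i(s,L)=\frac{\sum_k(s+kL)^ie^{-(s+kL)^2/2}}{\sum_ke^{-(s+kL)^2/2}}.$$

These moments satisfy $|M_i|\le K\langle s\rangle^i$ for all $L>0$. For $L\le1$, this follows by comparing the sums with integrals. For $L\ge1$, the terms with $|s+kL|\le2|s|$ contribute at most $(2|s|)^i$. For the other terms, bound the denominator from below by its term $k=0$. They then contribute at most $\sum_k|s+kL|^ie^{-3(s+kL)^2/8}\le K$.

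Since $L\partial_L(s+kL)=(s+kL)-s$, both $L\partial_L\ell$ and $L\partial_LM_i$ are polynomials in $s$ and the moments. Differentiating under the Gaussian integral shows that every derivative of $G_k$ of positive order in $(\alpha,\ln L)$ is bounded. Also, $|G_k|\le K\ln(2+x)$. Finally,

$$x\,\partial_x\alpha=\sin2\alpha,\qquad x\,\partial_x\ln L=\cos2\alpha,$$

and neither right side contains $\kappa$. For $m\ge1$, the $m$th derivative of the sum in (A5) is therefore $O(x^{-m})$, uniformly in $\kappa$.

Take $n=N+2$. Let $w_N$ be that sum multiplied by a fixed smooth cutoff which vanishes on $[0,1]$ and equals one on $[2,\infty)$. On the bounded range of $x$ where $\delta$ is not small, both $w$ and $w_N$ are bounded. This proves Lemma 2. ∎

## Appendix B. Useful Estimates

*Kernel bounds.* Let $k_s(y,x)$ be the average of $\varphi_s(y-xe^{j\theta})$ over $\theta$, and let $r=|y|$. Then $p(r|x)=2\pi rk_1(y,x)$. Since $e^{-t}I_0(t)\asymp(1+t)^{-1/2}$, we have $k_s\asymp(1+rx)^{-1/2}e^{-(r-x)^2/s}$ for $\frac12\le s\le\frac52$. For $\frac12\le s\le2$, every partial derivative $\partial$ in $(s,y)$ satisfies $|\partial\varphi_s|\le K\varphi_{5/2}$. Hence

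$$k_1\ge\frac{e^{-2(r-x)^2}}{K\langle r\rangle},\qquad |\partial k_s|\le\frac{Ke^{-(r-x)^2/3}}{\langle r\rangle}. \tag{B1}$$

*Action on slowly varying functions.* Let $m$ be moderate. By (B1), $\mathsf A$ and $\mathsf A^*$ preserve the bound $O(m)$. Furthermore,

$$\begin{aligned}
\psi\in\mathcal S(m)&\ \Longrightarrow\ (1-\mathsf A)\psi,\ (1-\mathsf A^*)\psi\in\mathcal S(m\langle x\rangle^{-2}),\\
|\psi(0)|\le K,\ \psi'\in\mathcal S(\langle x\rangle^{-1})&\ \Longrightarrow\ (1-\mathsf A)\psi\in\mathcal S(\langle x\rangle^{-2}).
\end{aligned} \tag{B2}$$

To see this, split off a smooth part of $\psi$ supported in $[0,2]$. By (B1), its image decays like a Gaussian, together with all derivatives. The other part vanishes near zero and obeys the same derivative bounds as a function on the plane. Differentiate it under the convolution and apply Taylor's formula with a second-order remainder. The linear term has mean zero. For $\mathsf A^*$, use $\mathsf A^*\psi=r\,\mathsf A(\psi/x)$.

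*Interpolation.* For $\psi\in C^n[x,x+\eta]$ and $k<n$,

$$|\psi^{(k)}(x)|\le K_n\Big(\eta^{-k-1}\int_x^{x+\eta}|\psi|+\eta^{n-k}\sup_{[x,x+\eta]}|\psi^{(n)}|\Big). \tag{B3}$$

Rescale to $\eta=1$, and apply the equivalence of norms on polynomials of degree less than $n$ to the Taylor polynomial of $\psi$.

*Moments.* Taylor's formula in the plane gives the asymptotic expansion $\mathsf A\sim\sum_k(\Delta/4)^k/k!$ on powers and logarithms. We have $\Delta r^c=c^2r^{c-2}$ and $\Delta\ln r=0$ away from the origin. With negative powers cut off near zero, it follows that for every $n$, as $x\to\infty$,

$$\mathsf Ar^c=x^c\sum_{k<n}\frac{c^2(c-2)^2\cdots(c-2k+2)^2}{k!\,(4x^2)^k}+O(x^{c-2n}),\qquad \mathsf A\ln r=\ln x+O(x^{-2n}). \tag{B4}$$
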